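\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm,mathtools,stmaryrd}

\newcommand{\pp}[1]{\prescript{p}{}{#1}}
\newcommand{\one}{\mathbbm 1}
\renewcommand\vec[1]{\overset{{}_{\shortrightarrow}}{#1}}
\newcommand\cev[1]{\overset{{}_{\shortleftarrow}}{#1}}
\DeclareMathOperator*{\maximize}{maximize}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Optimal stopping by monotone maximizing sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Pennanen and Perkki\"o: every right-upper semicontinuous optional reward process of class $(D)$ admits an optimal quasi-stopping time. The expected reward is a modular function of the stopping time, so a maximizing sequence can be chosen nondecreasing. Its limit is an optimal quasi-stopping time. The argument needs no Snell envelopes, randomization or functional analysis. Modularity also gives a direct construction of the dominating martingale that solves the dual problem.
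\end{abstract}

\section{Introduction}

Let $R$ be an optional process on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},P)$ that satisfies the usual hypotheses. Fix a horizon $T\le\infty$ and add to $[0,T]$ an isolated last point $T+$, which stands for never stopping and carries the reward $R_{T+}:=0$. Writing $\T$ for the stopping times with values in $[0,T]\cup\{T+\}$, the optimal stopping problem is
\begin{equation}\label{os}\tag{OS}
\maximize\quad ER_\tau\quad\text{over}\quad\tau\in\T.
\end{equation}
Throughout, $R$ is of class $(D)$, i.e.\ $\{R_\tau\mid\tau\in\T\}$ is uniformly integrable. The optimum value $v$ of \eqref{os} is thus finite.

The value may fail to be attained, as with $T=1$ and $R_t=t\one_{\{t<1\}}$, where one would like to stop just before time $1$. To allow for this, let
\[
\vec R_t:=\limsup_{s\to t,\ s<t}R_s\quad(0<t\le T),\qquad
\cev R_t:=\limsup_{s\to t,\ s>t}R_s\quad(0\le t<T)
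\]
and $\vec R_{T+}:=0$. A {\em quasi-stopping time} is a pair $(\tau,\tilde\tau)\in\T\times\T$ such that $\tilde\tau$ is predictable, $\tilde\tau>0$ and $\tau\vee\tilde\tau=T+$. Denoting the set of such pairs by $\hat\T$, the optimal quasi-stopping problem is
\begin{equation}\label{oqs}\tag{OQS}
\maximize\quad E[R_\tau+\vec R_{\tilde\tau}]\quad\text{over}\quad(\tau,\tilde\tau)\in\hat\T.
\end{equation}

The main theorem of Pennanen and Perkki\"o~\cite[Theorem~11]{pp18} says that \eqref{oqs} has a solution whenever $R$ is {\em right-upper semicontinuous} (right-usc), that is, $R\ge\cev R$ on $[0,T)$ almost surely. Their proof identifies the Banach dual of the space of cadlag processes of class $(D)$ and applies the Banach--Alaoglu theorem and Bauer's maximum principle to randomized quasi-stopping times. The upper semicontinuity of the objective is imported from the theory of integral functionals in \cite{pt18}. As they point out, the theorem can also be derived from the general theory of Snell envelopes of El Karoui~\cite{elk81}.

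We prove the theorem under the same hypotheses, starting from the identity
\begin{equation}\label{mod}
R_{\sigma\wedge\tau}+R_{\sigma\vee\tau}=R_\sigma+R_\tau.
\end{equation}
It shows that the minimum of nearly optimal stopping times is nearly optimal, so \eqref{os} has a nondecreasing maximizing sequence. The limit of this sequence defines a quasi-stopping time that earns at least $v$, and a hitting time argument shows that none earns more. Apart from basic facts on stopping times, the proof uses only Fatou's lemma and the convergence of discrete-time martingales.

The closest earlier use of \eqref{mod} that we know of is by Carmona, Delarue and Lacker~\cite[proof of Theorem~3.5]{cdl17}. They obtain optimal stopping times from the theorem of Milgrom and Roberts~\cite[Theorem~1]{mr90} on maxima of supermodular functions, assuming that $\sup_t|R_t|$ is integrable and the paths are upper semicontinuous from both sides. The point of the present paper is that one half of that lattice argument needs only right-upper semicontinuity, and that quasi-stopping times take the place of the other half.

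The last section, which the existence proof does not depend on, turns to duality. There, \eqref{mod} gives a short proof of the duality theorem and the optimality conditions of \cite[Theorem~13]{pp18}.

\section{Right-usc processes}\label{sec:usc}

A deterministic time change takes $[0,\infty]$ to $[0,1]$, so we may assume that $T<\infty$ and $\F_t=\F_T$ for $t\ge T$. We then identify $T+$ with $+\infty$; in particular, $\inf\emptyset=T+$. We use the following textbook facts from Dellacherie and Meyer~\cite{dm78}.
\begin{enumerate}
\item[(a)] The debut of an optional set is a stopping time (IV.50).
\item[(b)] A stopping time $\tilde\tau>0$ is predictable if and only if its graph is a predictable set. It is then {\em announced} by a nondecreasing sequence of stopping times $\alpha_n<\tilde\tau$ (not necessarily in $\T$) with limit $\tilde\tau$, and $\F_{\tilde\tau-}=\bigvee_n\F_{\alpha_n}$ (IV.56 and IV.69--78).
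\item[(c)] The process $\vec R$ is predictable, so $\vec R_{\tilde\tau}$ is $\F_{\tilde\tau-}$-measurable (IV.90 and IV.67).
\end{enumerate}
Since $R$ is of class $(D)$, Fatou's lemma holds in both directions: for every sequence $(\tau_n)$ in $\T$,
\[
E\liminf_nR_{\tau_n}\le\liminf_nER_{\tau_n}\quad\text{and}\quad\limsup_nER_{\tau_n}\le E\limsup_nR_{\tau_n}.
\]

\begin{lemma}\label{lem:mono}
If $R$ is right-usc, there is a nondecreasing sequence $(\sigma_n)$ in $\T$ with $ER_{\sigma_n}\to v$.
\end{lemma}

\begin{proof}
The function $d(\tau):=v-ER_\tau$ is nonnegative on $\T$, so \eqref{mod} gives
\[
d(\sigma\wedge\tau)\le d(\sigma)+d(\tau).
\]
Choose $\tau_n\in\T$ with $d(\tau_n)\le2^{-n}$. The stopping times $\sigma_n:=\inf_{k\ge n}\tau_k$ are nondecreasing in $n$. As $m\to\infty$, the times $\tau_n\wedge\dots\wedge\tau_m$ decrease to $\sigma_n$, so right-upper semicontinuity gives $\limsup_mR_{\tau_n\wedge\dots\wedge\tau_m}\le R_{\sigma_n}$. By Fatou's lemma,
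\[
d(\sigma_n)\le\liminf_md(\tau_n\wedge\dots\wedge\tau_m)\le\sum_{k\ge n}2^{-k}\to0.\qedhere
\]
\end{proof}

A nondecreasing sequence either reaches its limit or approaches it strictly from the left. The two cases give the two components of a quasi-stopping time.

\begin{lemma}\label{lem:limit}
For every nondecreasing sequence $(\sigma_n)$ in $\T$, there is a $(\tau,\tilde\tau)\in\hat\T$ with $\tau\wedge\tilde\tau=\sup_n\sigma_n$ and
\[
\limsup_nR_{\sigma_n}\le R_\tau+\vec R_{\tilde\tau}.
\]
\end{lemma}

\begin{proof}
Let $\sigma:=\sup_n\sigma_n$ and $A:=\bigcap_n\{\sigma_n<\sigma\}\in\F_\sigma$. On $A$, we have $0<\sigma\le T$. Define stopping times by
\[
(\tau,\tilde\tau):=\begin{cases}(T+,\sigma)&\text{on }A,\\(\sigma,T+)&\text{off }A.\end{cases}
\]
The graph of $\tilde\tau$ is the intersection of the predictable sets $\{(\omega,t)\mid\sigma_n(\omega)<t\le\sigma(\omega)\}$, so $(\tau,\tilde\tau)\in\hat\T$. The inequality holds on $A$ by the definition of $\vec R$, and off $A$ because there $\sigma_n=\sigma$ for large $n$.
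\end{proof}

It remains to see that quasi-stopping does not increase the optimum value. To imitate stopping just before $\tilde\tau$, we wait until $\tilde\tau$ is near, forecast $\vec R_{\tilde\tau}$, and stop when $R$ nearly reaches the forecast.

\begin{lemma}\label{lem:bound}
If $R$ is right-usc and $(\tau,\tilde\tau)\in\hat\T$, then $\vec R_{\tilde\tau}$ is integrable and $E[R_\tau+\vec R_{\tilde\tau}]\le v$.
\end{lemma}

\begin{proof}
Let $(\alpha_n)$ announce $\tilde\tau$. The negative part of $\vec R_{\tilde\tau}$ is at most $\liminf_n|R_{\alpha_n\wedge T}|$, which is integrable. Thus, for fixed $k\ge1$, the variable $\xi:=(\vec R_{\tilde\tau}\wedge k)-1/k$ is integrable and $\xi<\vec R_{\tilde\tau}$. By (b), (c) and martingale convergence, $\xi_n:=E[\xi\mid\F_{\alpha_n}]\to\xi$ almost surely. By (a),
\[
\rho_n:=\inf\{t\mid\alpha_n\le t\le T,\ R_t\ge\xi_n\}
\]
belongs to $\T$, and right-upper semicontinuity gives $R_{\rho_n}\ge\xi_n$ on $\{\rho_n\le T\}$.

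On $\{\tilde\tau\le T\}$, we have $\tau=T+$ and, for large $n$, $\xi_n<\vec R_{\tilde\tau}$. Then $R$ exceeds $\xi_n$ somewhere in $[\alpha_n,\tilde\tau)$, so $\rho_n\le T$ and $R_{\tau\wedge\rho_n}\ge\xi_n$. On $\{\tilde\tau=T+\}$, we have $\xi<0$ and, for large $n$, $\alpha_n>T$, so $R_{\tau\wedge\rho_n}=R_\tau$. In both cases,
\[
R_\tau+\xi\le\liminf_nR_{\tau\wedge\rho_n}.
\]
Fatou's lemma gives $E[R_\tau+\xi]\le v$. Both claims follow by monotone convergence as $k\to\infty$.
\end{proof}

\begin{theorem}[{\cite[Theorem~11]{pp18}}]\label{thm:main}
For every right-usc optional process $R$ of class $(D)$, the supremum in \eqref{oqs} is attained, and it equals the optimum value of \eqref{os}.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:limit} to the sequence of Lemma~\ref{lem:mono}. By Fatou's lemma, the resulting quasi-stopping time satisfies
\[
v=\lim_nER_{\sigma_n}\le E\limsup_nR_{\sigma_n}\le E[R_\tau+\vec R_{\tilde\tau}].
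\]
By Lemma~\ref{lem:bound}, no quasi-stopping time earns more than $v$.
\end{proof}

For cadlag rewards, the theorem is due to Bismut~\cite{bis79}. The splitting in Lemma~\ref{lem:limit} is the one that El Karoui~\cite{elk81} applies to the times at which $R$ first comes close to its Snell envelope; see Bank and Besslich~\cite[Proposition~2.35]{bb18}. Lemma~\ref{lem:mono} replaces the construction and analysis of the envelope. Its use of summable errors is borrowed from the lattice argument of \cite{mr90} and from a familiar proof of the Hahn decomposition theorem. More general results on approximating upper limits along stopping times can be found in Dellacherie and Lenglart~\cite{dl82} and \cite[Section~3.2]{bb18}. In Lemma~\ref{lem:bound}, right-upper semicontinuity lets a hitting time do the work.

\section{Subregular processes}

Following \cite{pp18}, a right-usc optional process $R$ of class $(D)$ is called {\em subregular} if $\vec R\le\pp R$ on $(0,T]$, where $\pp R$ is the predictable projection of $R$. For such rewards, the limit of the sequence in Lemma~\ref{lem:mono} is itself optimal.

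\begin{theorem}[{cf.\ \cite[Theorem~12]{pp18}}]\label{thm:sub}
Let $R$ be subregular and let $\tau_n\in\T$ satisfy $ER_{\tau_n}\ge v-2^{-n}$. Then $\liminf_n\tau_n$ solves \eqref{os}.
\end{theorem}

\begin{proof}
The solution of \eqref{oqs} constructed above from $(\tau_n)$ has $\tau\wedge\tilde\tau=\liminf_n\tau_n$. Since $\tilde\tau$ is predictable, subregularity gives $\vec R_{\tilde\tau}\le E[R_{\tilde\tau}\mid\F_{\tilde\tau-}]$. Using \eqref{mod} and $\tau\vee\tilde\tau=T+$, we get
\[
v=E[R_\tau+\vec R_{\tilde\tau}]\le E[R_\tau+R_{\tilde\tau}]=ER_{\tau\wedge\tilde\tau}.\qedhere
\]
\end{proof}

This passage from \eqref{oqs} to \eqref{os} is the same as in \cite{pp18}. The existence statement goes back to Bismut and Skalli~\cite[Theorem~II.2]{bs77} for bounded rewards, and it covers the regular processes of \cite[Theorem~4]{pp18}. Kobylanski and Quenez~\cite[Theorem~2.9]{kq12} prove existence of optimal stopping times for nonnegative rewards that are upper semicontinuous in expectation from both sides, assuming only that $v$ is finite. Their proof builds on a Snell envelope indexed by stopping times.

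\section{Duality}

In this section, $R$ is any optional process of class $(D)$, with no condition on its paths. We keep the conventions of Section~\ref{sec:usc}. The dual problem is
\begin{equation}\label{dos}\tag{DOS}
\inf\{EM_0\mid M\text{ is a cadlag martingale with }M\ge R^+\text{ on }[0,T]\}.
\end{equation}
The positive part accounts for the zero reward at $T+$. We build a solution out of nearly optimal stopping times for the problems in which stopping costs a fee.

\begin{lemma}\label{lem:dual}
There is an $M$ feasible in \eqref{dos} with $EM_0\le v$.
\end{lemma}

\begin{proof}
For $c\ge0$, let $J_c(\tau):=ER_\tau-cP(\tau\le T)$ and $v_c:=\sup_{\tau\in\T}J_c(\tau)$. Then $v_0=v$ and
\[
0\le v_c\le\sup_{\tau\in\T}E(R_\tau-c)^+\to0\quad\text{as }c\to\infty.
\]
Given $\delta>0$, choose $\tau_k\in\T$ with $J_{k\delta}(\tau_k)\ge v_{k\delta}-\delta2^{-k}$ for $k\ge1$, and put
\[
y_\delta:=\delta\sum_{k\ge1}\one_{\{\tau_k\le T\}}.
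\]
Summing the inequalities
\[
\delta P(\tau_k\le T)=J_{(k-1)\delta}(\tau_k)-J_{k\delta}(\tau_k)\le v_{(k-1)\delta}-v_{k\delta}+\delta2^{-k}
\]
over $k>m$ gives
\begin{equation}\label{eq:ui}
E(y_\delta-m\delta)^+\le v_{m\delta}+\delta,\qquad m=0,1,2,\dots
\end{equation}

Next, given $\sigma\in\T$, let $\sigma_0:=\sigma$ and $\sigma_k:=\sigma_{k-1}\vee\tau_k$. Identity \eqref{mod} for the reward $R-k\delta\one_{[0,T]}$ gives
\begin{align*}
J_{k\delta}(\sigma_{k-1})&=J_{k\delta}(\sigma_k)+J_{k\delta}(\sigma_{k-1}\wedge\tau_k)-J_{k\delta}(\tau_k)\\
&\le J_{k\delta}(\sigma_k)+\delta2^{-k}\\
&\le J_{(k+1)\delta}(\sigma_k)+\delta P(\sigma\le T,\ \tau_k\le T)+\delta2^{-k}.
\end{align*}
These inequalities telescope. Since $ER_\sigma\le J_\delta(\sigma_0)+\delta$ and $J_{(k+1)\delta}(\sigma_k)\le v_{(k+1)\delta}\to0$, we get
\begin{equation}\label{eq:dom}
ER_\sigma\le E[y_\delta\one_{\{\sigma\le T\}}]+2\delta\qquad\text{for all }\sigma\in\T.
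\end{equation}

By \eqref{eq:ui}, $E(y_{1/n}-c)^+\le v_c+1/n$ for all integers $c\ge0$ and $n\ge1$, so the sequence $(y_{1/n})$ is uniformly integrable. By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1(\F_T)$ to some $y\ge0$. Let $M$ be a cadlag version of $E[y\mid\F_t]$. Then \eqref{eq:ui} with $m=0$ gives $EM_0\le v$, while \eqref{eq:dom} gives
\[
E[(M_\sigma-R_\sigma)\one_{\{\sigma\le T\}}]\ge0\qquad\text{for all }\sigma\in\T.
\]
By the optional section theorem \cite[IV.84]{dm78}, a nonevanescent optional set contains the graph of a stopping time that is finite with positive probability. Hence $\{R>M\}\cap(\Omega\times[0,T])$ is evanescent.
\end{proof}

The optimality conditions below also cover randomized strategies. A {\em randomized quasi-stopping time} is a pair $(u,\tilde u)$ of nonnegative random measures, $u$ optional on $[0,T]$ and $\tilde u$ predictable on $(0,T]$, whose total mass $\mu:=u([0,T])+\tilde u((0,T])$ is at most one. The relaxed problem is to maximize
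\[
\hat J(u,\tilde u):=E\left[\int R\,du+\int\vec R\,d\tilde u\right]
\]
over such pairs. A quasi-stopping time corresponds to the Dirac measures at $\tau$ and $\tilde\tau$, restricted to $[0,T]$. Randomized stopping times are the pairs with $\tilde u=0$.

\begin{theorem}[{\cite[Theorem~13]{pp18}}]\label{thm:dual}
Problems \eqref{os}, \eqref{oqs}, \eqref{dos} and the relaxed problem all have the value $v$, and \eqref{dos} has a solution. A randomized quasi-stopping time has $\hat J(u,\tilde u)=v$ if and only if, for some $M$ feasible in \eqref{dos},
\begin{equation}\label{eq:oc}
\int(M-R)\,du=\int(M_--\vec R)\,d\tilde u=(1-\mu)M_T=0\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Let $M$ be feasible in \eqref{dos}; one exists by Lemma~\ref{lem:dual}. Then $M_-\ge\vec R\vee0$. The processes $M$ and $M_-$ are the optional and predictable projections of the constant process $M_T$. These projections preserve expected integrals with respect to optional and predictable measures, respectively \cite[VI.57]{dm82}, so
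\[
E\left[\int M\,du+\int M_-\,d\tilde u\right]=E[\mu M_T].
\]
Thus $\hat J(u,\tilde u)$ is well defined in $[-\infty,\infty)$ and
\[
EM_0-\hat J(u,\tilde u)=E\left[\int(M-R)\,du+\int(M_--\vec R)\,d\tilde u+(1-\mu)M_T\right],
\]
where all three terms on the right are nonnegative. The values of \eqref{os}, \eqref{oqs}, the relaxed problem and \eqref{dos} are therefore in nondecreasing order. By Lemma~\ref{lem:dual}, they are equal and the last is attained. If $\hat J(u,\tilde u)=v$, the three terms vanish for every solution $M$ of \eqref{dos}. Conversely, \eqref{eq:oc} gives $\hat J(u,\tilde u)=EM_0\ge v$.
\end{proof}

For $(\tau,\tilde\tau)\in\hat\T$, condition \eqref{eq:oc} says that $M_\tau=R_\tau$ on $\{\tau\le T\}$, $M_{\tilde\tau-}=\vec R_{\tilde\tau}$ on $\{\tilde\tau\le T\}$ and $M_T=0$ elsewhere. Taking $\tilde\tau=T+$ gives the optimality condition for \eqref{os}.

Martingale duals of optimal stopping appear in Davis and Karatzas~\cite{dk94} and Rogers~\cite{rog02}, where the solution comes from the Doob--Meyer decomposition of the Snell envelope. The proof in \cite{pp18} uses conjugate duality together with a representation theorem for processes of class $(D)$. The idea of varying a fee in Lemma~\ref{lem:dual} is taken from the Max-Plus martingale of El Karoui and Meziou~\cite{em08}, which has its roots in Whittle~\cite{whi80} and Bank and El Karoui~\cite{be04}. The construction in \cite{em08} starts from a quasi-left-continuous supermartingale, whereas \eqref{mod} lets us work with the reward itself.

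\end{document}
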